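# ON LARGE DEVIATIONS OF THE DISTANCE BETWEEN THE EMPIRICAL PROCESS AND ITS CONCAVE MAJORANT IN MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Let $F_n$ be the cumulative sum process in a regression model with equispaced design, a $C^1$ regression function $f$ with $f'<0$, and i.i.d. errors having an exponential moment. Let $\widehat F_n$ be its least concave majorant. For every $q>0$, we find the logarithmic asymptotics of both tails of $n^{2q/3}\int(\widehat F_n-F_n)^q$. Lower deviations, and upper deviations for $q\le1$, have speed $n^{1/3}$ and a rate determined by the leading eigenvalue of an explicit integral operator. For $q=1$, this rate becomes affine beyond a finite threshold. For $q>1$, upper deviations have the slower speed $n^{1/(2q+1)}$ and are produced on a single short interval where $|f'|$ is nearly minimal. We also express the pointwise limit law of $\widehat F_n-F_n$ as an integral of Airy functions.

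*MSC:* 60F10; 62G20; 60J65

*Keywords:* Isotonic regression; Least concave majorant; Brownian motion with parabolic drift; Large deviations; Condensation

## 1. Introduction

Consider the observations

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

under the following standing assumption.

**(A)** The function $f$ is continuously differentiable with $f'<0$ on $[0,1]$. The $\varepsilon_i$ are i.i.d. and centered, with variance $\sigma^2>0$, and $\mathbb Ee^{t|\varepsilon_1|}<\infty$ for some $t>0$.

Let $F_n(t)=n^{-1}\sum_{i\le nt}Y_i$ and let $\widehat F_n$ be its least concave majorant on $[0,1]$. We call *faces* the maximal intervals on which a concave majorant is affine. For $q>0$, set

$$J_n=\int_0^1\Big(\frac{n^{2/3}}{\sigma}\big(\widehat F_n(t)-F_n(t)\big)\Big)^q\,dt.\tag{1.2}$$

When $f''$ is bounded, Durot and Tocquet [4] proved that $n^{1/6}(J_n-\mu)$ is asymptotically Gaussian for $q>1/2$ and a suitable constant $\mu$. They also proved that $\sup(\widehat F_n-F_n)$ exceeds $n^{-2/3}$ only by a logarithmic factor. In a typical sample, $J_n$ is thus an average over about $n^{1/3}$ faces, none of which dominates. We ask what happens in an atypical sample. How unlikely is a value of $J_n$ away from $\mu$, and is such a value spread over the whole design or produced at one place?

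The answer changes at $q=1$. Theorem 5.1 gives the limit of $n^{-1/3}\log\mathbb P(J_n\le x)$ for $0<x<\mu$ and all $q$, and that of $n^{-1/3}\log\mathbb P(J_n\ge x)$ for $x>\mu$ and $q\le1$. The rate is strictly convex if $q<1$, and has an affine branch if $q=1$. Theorem 5.2 gives the upper tail for $q>1$, where the speed drops to $n^{1/(2q+1)}$ and the whole excess comes from one short interval. For the $\mathbb L_2$-distance the speed is therefore $n^{1/5}$, and not the $n^{1/3}$ that the central limit theorem suggests. In that case we obtain the constant in closed form.

The difference $\widehat F_n-F_n$ was first studied for densities, uniformly by Kiefer and Wolfowitz [10] and pointwise by Wang [20]. Kulikov and Lopuhaä [12] proved the central limit theorem in that model. Durot and Lopuhaä [3] and Lopuhaä and Musta [14] carried the uniform bound and the limit theorems, respectively, to a general setting. Groeneboom and Jongbloed [9] used an integral of the difference to test monotonicity of a hazard. These works describe typical fluctuations, and we know of no published large deviation asymptotics for $J_n$.

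As in [4], everything is governed by the canonical process $\widehat X-X$, where $X(t)=W(t)-t^2$ and $W$ is a standard two-sided Brownian motion. We rely on Groeneboom's Markovian description of the vertices of $\widehat X$ [7,8]; see also Frachebourg and Martin [5]. Along the way we compute the law of $\widehat X(0)$, which is the pointwise limit in [4,20]. Two methods are borrowed: tilting a Markov additive process through its regenerations, from Ney and Nummelin [16], and deriving large deviation upper bounds from Gaussian isoperimetry, as in Ledoux [13]. Deviations caused by a single term go back to Nagaev [15] for independent sums. Nickelsen and Touchette [17] found a similar change of speed for powers of the Ornstein–Uhlenbeck process.

Section 2 contains the deterministic tools and Section 3 the analysis of the canonical process. Section 4 reduces (1.1) to a Gaussian model. The main theorems are stated and proved in Section 5.

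## 2. Cutting and energy inequalities for least concave majorants

For a function $Z$ on an interval $I$, let $D_IZ$ be its *gap*, that is, its least concave majorant on $I$ minus $Z$. Put $\Phi_I(Z)=\int_I(D_IZ)^q$. A sum of concave majorants is a concave majorant of the sum, and $D_IZ\le\operatorname{osc}_IZ:=\sup_IZ-\inf_IZ$. Hence

$$D_I(Z+Z')\le D_IZ+D_IZ',\qquad |D_IZ-D_IZ'|\le\operatorname{osc}_I(Z-Z').\tag{2.3}$$

In particular, adding a concave function can only decrease the gap, and adding an affine one leaves it unchanged. Restricting to a subinterval can also only decrease it. So $\Phi_I$ is increasing and superadditive in $I$.

Superadditivity is almost an equality at suitable points. We say that $s\in I$ is *$b$-regular for $U$ in $I$* if $|U(t)-U(s)|\le b(1+|t-s|)$ for all $t\in I$.

**LEMMA 2.1.** – *Let $Z=G+U$, where $-2c_1\le G''\le-2c_0<0$, and let $s$ be $b$-regular for $U$ in $I$. Let $I_-$ and $I_+$ be the parts of $I$ to the left and right of $s$, and let $d=4+6b/c_0$. Then $D_IZ(t)=D_{I_\pm}Z(t)$ if $t\in I_\pm$ and $|t-s|\ge d$, and $D_IZ(t)\le C$ if $|t-s|\le d$. Consequently*

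$$\Phi_I(Z)\le\Phi_{I_-}(Z)+\Phi_{I_+}(Z)+C.\tag{2.4}$$

*The constants depend only on $b,c_0,c_1$ and $q$.*

*Proof.* – The majorant at $t$ is the supremum of the chords of $Z$ over intervals $[v,w]$ containing $t$. Suppose that $t\ge s+d$ and $v<s$. Put $p=s+d/2$, $A=p-v$ and $B=w-p$, so that $A,B\ge d/2\ge2$. Regularity gives $|U(v)-U(p)|\le2bA$ and $|U(w)-U(p)|\le4bB$. Thus $Z(p)$ exceeds the value of the chord at $p$ by at least

$$c_0AB-\frac{6bAB}{A+B}\ge0.$$

The chord over $[p,w]$ is therefore at least as high at $t$ as the chord over $[v,w]$. This proves the first claim on $I_+$, and $I_-$ is symmetric.

The affine function $v\mapsto Z(s)+G'(s)(v-s)+b+b^2/(4c_0)$ majorizes $Z$. It exceeds $Z$ by a bounded amount on $[s-d,s+d]$, which gives the remaining claims. $\square$

We next measure the cost of creating a large gap. For $u>0$ and a nonnegative, absolutely continuous $\phi\not\equiv0$ on $[0,u]$ vanishing at both ends, let

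$$\mathcal E(\phi)=\frac{u^3}6+\int_0^u\Big(\frac{\phi'^2}2+2\phi\Big).$$

Define

$$\beta=\frac3{2q+1},\qquad\kappa_q=\inf_{u,\phi}\frac{\mathcal E(\phi)}{(\int\phi^q)^\beta},\qquad\kappa_q(c)=c^{\frac{q+2}{2q+1}}\kappa_q.\tag{2.5}$$

The ratio is invariant under $\phi\mapsto s^2\phi(\cdot/s)$, $u\mapsto su$.

**LEMMA 2.2.** – *Let $G$ be $C^2$ and $h$ absolutely continuous on a compact interval $I$, and let $\phi=D_I(G+h)$. If $\Gamma$ is a connected component of $\{\phi>0\}$ on which $G''\le-2c<0$, then*

$$\frac12\int_\Gamma h'^2\ge\max\Big\{\frac{c^2|\Gamma|^3}6,\ \kappa_q(c)\Big(\int_\Gamma\phi^q\Big)^\beta\Big\}.$$

*Proof.* – On $\Gamma$ we have $h'=a-G'-\phi'$ for some constant $a$, and $\phi$ vanishes at the ends of $\Gamma$. Integration by parts gives

$$\frac12\int_\Gamma h'^2=\frac12\int_\Gamma(a-G')^2+\int_\Gamma\Big(\frac{\phi'^2}2-G''\phi\Big)\ge\frac{c^2|\Gamma|^3}6+\int_\Gamma\Big(\frac{\phi'^2}2+2c\phi\Big).$$

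The right side is $\mathcal E$ evaluated at a translate of $c^{1/3}\phi(c^{-2/3}\,\cdot)$. The $q$th power of this function has integral $c^{(q+2)/3}\int_\Gamma\phi^q$. $\square$

**LEMMA 2.3.** – *All the constants $\kappa_q$ are positive. Moreover $\kappa_1=4$ and*

$$\kappa_2=\tfrac56(4\omega^3+24\omega)^{2/5}\approx4.859,$$

*where $\omega$ is the root of $\tan\omega=-\omega$ in $]\pi/2,\pi[$.*

*Proof.* – Positivity follows from $u^3\le6\mathcal E(\phi)$ and $\sup\phi^2\le2u\mathcal E(\phi)$. The identity

$$\mathcal E(\phi)-4\int_0^u\phi=\frac12\int_0^u(\phi'(t)-u+2t)^2\,dt$$

shows that $\kappa_1=4$, with minimizer $t(u-t)$.

For $q=2$, a minimizer exists by weak compactness in $H^1$. It has no interior zero. Otherwise, splitting it there would strictly decrease the total of the terms $u^3/6$, which is impossible because $y\mapsto y^\beta$ is subadditive.

Rescale the minimizer so that $\mathcal E(\phi)=\frac56\int\phi^2$. It is then a critical point of $\mathcal E(\phi)-\frac12\int\phi^2$, so $\phi''+\phi=2$. After centering, $\phi(t)=2(1-\cos t/\cos\omega)$ on $[-\omega,\omega]$, where $\omega=u/2\in\,]\pi/2,\pi]$. Criticality under dilations of time gives

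$$u^3=\int(\phi'^2-4\phi+\phi^2).$$

The integrand is constant and equal to $\phi'(\omega)^2=4\tan^2\omega$. Hence $\tan\omega=-\omega$, and then $\int\phi^2=4\omega^3+24\omega$. $\square$

## 3. Exponential moments of the canonical process

Write $X_c(t)=W(t)-ct^2$, $X=X_1$ and $D=\widehat X-X$. The gap of $X_c$ on an interval depends only on the increments of $W$ there, and its law is invariant under translation. By Lemmas 3.1 and 3.3 of [4], $D(t)$ has the law of $\widehat X(0)$ and $m_q=\mathbb E\widehat X(0)^q$ is finite for all $q>0$.

Let $e_u$ be a Brownian excursion of length $u$ and $A_u$ its area. Put $p(u)=(2\pi u^3)^{-1/2}\mathbb Ee^{-2A_u}$, and define $g$ by

$$\int e^{ivx}g(x)\,dx=\frac{2^{1/3}}{\mathrm{Ai}(i2^{-1/3}v)}.$$

Let $V(a)$ be the last maximizer of $W(t)-(t-a)^2$. The faces of $\widehat X$ are the intervals over which $V$ jumps. We use the following results of Groeneboom ([7], Corollary 3.4 and Section 4; [8], Lemma 2.1 and Theorems 2.1, 2.2 and 2.4).

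The function $g$ is positive, smooth and bounded, and $g(x)=O(xe^{-2x^3/3})$ as $x\to\infty$. The process $\xi(a)=V(a)-a$ is stationary and Markov, with marginal density $g(x)g(-x)/2$. It has locally finitely many jumps and decreases at unit speed between them. It jumps from $x$ to $x+u$, $u>0$, at rate $2up(u)g(x+u)\,du/g(x)$. Finally,

$$2\int_0^\infty up(u)g(x+u)\,du=g'(x)+2x^2g(x),\tag{3.6}$$

which is the inverse Fourier transform of formula (2.8) in [8].

**LEMMA 3.1.** – *Given $V$, the restrictions of $D$ to the faces are independent. On a face of length $u$, the law of $D$ has density $e^{-2A_u}/\mathbb Ee^{-2A_u}$ with respect to that of $e_u$.*

*Proof.* – Let $B$ be a Brownian motion on $[-s,s]$ started at time $-s$. Given $\widehat B$, the gaps over its faces are independent Brownian excursions ([6]; see [1] for the passage to a bounded interval). The law of $X-X(-s)$ has a density with respect to that of $B$, proportional to

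$$\exp\Big(-\int_{-s}^s2t\,dB(t)\Big)=\exp\Big(-\int_{-s}^s2t\,d\widehat B(t)\Big)\exp\Big(-2\int_{-s}^s(\widehat B-B)\Big).$$

The last term factorizes over the faces, which proves the claim for the majorant of $X$ on $[-s,s]$. For fixed $\ell$ and all large $s$, restricting $X$ to $[-s,s]$ changes neither $V$ on $[-\ell,\ell]$ nor the gaps over the corresponding faces. Bounded convergence concludes the proof. $\square$

A first consequence makes the constants $m_q$ explicit.

**PROPOSITION 3.1.** – *For all $x\ge0$,*

$$\mathbb P(\widehat X(0)>x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\mathrm{Ai}(iv+4^{1/3}x)^2}{\mathrm{Ai}(iv)^4}\,dv.$$

*Proof.* – In the stationary regime, jumps of size $u$ have intensity $up(u)(g*g)(u)\,du$. For bounded $\varphi$, the expectations of $\int_0^\ell\varphi(D)$ and $\int_{V(0)}^{V(\ell)}\varphi(D)$ differ by $O(1)$ as $\ell\to\infty$. By Lemma 3.1,

$$\mathbb E\varphi(D(0))=\int_0^\infty u(g*g)(u)\,(2\pi u^3)^{-1/2}\,\mathbb E\Big[e^{-2A_u}\int_0^u\varphi(e_u)\Big]du.$$

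Let $\pi_x$ be the density of the hitting time $\zeta$ of $0$ for a Brownian motion $B$ started at $x>0$. Define $h_x(t)\,dt=\mathbb E[e^{-2\int_0^\zeta B};\zeta\in dt]$. By Theorem 2.1 of [7], $h_x$ has Laplace transform $\mathrm{Ai}(2^{-1/3}\lambda+4^{1/3}x)/\mathrm{Ai}(2^{-1/3}\lambda)$.

The variable $e_u(t)$ has density $2(2\pi u^3)^{1/2}\pi_x(t)\pi_x(u-t)$ at $x$. Given its value, the two halves of $e_u$ are independent first passage bridges. So $D(0)$ has density

$$2\int_0^\infty u(g*g)(u)(h_x*h_x)(u)\,du=\frac{4^{1/3}}{2\pi}\int_{-\infty}^\infty(\mathrm{Ai}^{-4})'(iv)\,\mathrm{Ai}(iv+4^{1/3}x)^2\,dv,$$

by Fourier inversion. Since $\log|\mathrm{Ai}(iv+s)|\sim\frac{\sqrt2}3|v|^{3/2}$ locally uniformly in $s$, we may integrate by parts. The density is thus minus the derivative of the announced expression. That expression equals $1$ at $x=0$, by formula (2.9) in [8]. $\square$

We now define the operator that governs the deviations. For $y>x$ and $u=y-x$, put

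$$w_\theta(u)=e^{-u^3/6}\,\mathbb E\exp\int_0^u(\theta e_u^q-2e_u),\qquad k_{\theta,\lambda}(x,y)=\sqrt{\frac2{\pi u}}\;w_\theta(u)\,e^{-\lambda u-u(x+y)^2/2}.\tag{3.7}$$

Let $\psi(x)=e^{2x^3/3}g(x)$. The jump rate of $\xi$ from $x$ to $y$ equals $k_{0,0}(x,y)\psi(y)/\psi(x)$. By (3.6), the total rate at $x$ is $\psi'(x)/\psi(x)$. So $\xi$ descends from $y$ to $z$ without jumping with probability $\psi(z)/\psi(y)$.

Given $\xi(0)=y_0$, consider the paths whose first $j$ jumps go from $x_i$ to $y_i=x_i+u_i$, and which then descend to a level $z\le y_j$. They reach it at time $y_0-z+\sum u_i$. Weight them by $\exp(\theta\int D^q-\lambda\sum u_i)$, where the integral runs over the $j$ corresponding faces. By Lemma 3.1, their weighted probability is

$$\frac{\psi(z)}{\psi(y_0)}\prod_{i=1}^j\mathbb 1_{x_i<y_{i-1}}\,k_{\theta,\lambda}(x_i,y_i)\,dx_i\,dy_i.\tag{3.8}$$

This leads to the operator

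$$K_{\theta,\lambda}\varphi(z)=\int_{-\infty}^z\int_x^\infty k_{\theta,\lambda}(x,y)\varphi(y)\,dy\,dx\tag{3.9}$$

on $\mathbb L_2(e^{-2\gamma z}dz)$, where $\gamma>0$ is arbitrary. Denote its spectral radius by $r(\theta,\lambda)$. Set $\theta_q=\infty$ if $q<1$, $\theta_1=4$, and $\theta_q=0$ if $q>1$.

**LEMMA 3.2.** – *If $\theta<\theta_q$ or $\theta=0$, then $K_{\theta,\lambda}$ is Hilbert–Schmidt for every real $\lambda$. The equation $r(\theta,\lambda)=1$ has a unique solution $\lambda=\Lambda_q(\theta)$, which does not depend on $\gamma$. The function $\Lambda_q$ is analytic, strictly increasing and convex on $]-\infty,\theta_q[$, and $\Lambda_q(0-)=\Lambda_q(0)=0$. Moreover, $\Lambda_1'(4-)<\infty$.*

*Proof.* – *Bounds on the kernel.* By Vervaat's theorem [19], $A_u$ has the law of $u^{3/2}\max_{[0,1]}\zeta$, where $\zeta(t)=\int_0^1B^0-B^0(t)$ and $B^0$ is a Brownian bridge. The centered Gaussian process $\zeta$ has constant variance $1/12$. For $v>0$, split $[0,1]$ into $\lceil v^2\rceil$ equal intervals. On each of them $\mathbb E\max\zeta\le C/v$, so Gaussian concentration gives $\mathbb Ee^{v\max\zeta}\le e^{C+v^2/24}$. Summing over the intervals,

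$$\mathbb Ee^{sA_u}\le C(1+s^2u^3)e^{s^2u^3/24},\qquad s\ge0.\tag{3.10}$$

Hence $w_\theta(u)\le Ce^{-u^3/C}$ if $q=1$ and $\theta<4$. The same holds in the other cases of the lemma, because $\theta x^q-2x$ is then bounded above on $[0,\infty[$.

Transported to $\mathbb L_2(dz)$, the operator has the strictly positive kernel

$$(z,y)\longmapsto\int_{x<z\wedge y}e^{-\gamma(z-x)}e^{\gamma(y-x)}k_{\theta,\lambda}(x,y)\,dx.$$

Minkowski's inequality, first in $z$ and then in $y$, yields

$$\|K_{\theta,\lambda}\|_{HS}\le C_\gamma\int_0^\infty u^{-3/4}e^{\gamma u}\,|w_\theta(u)e^{-\lambda u}|\,du.\tag{3.11}$$

The operator is linear in the function $w_\theta(u)e^{-\lambda u}$, so (3.11) also applies to differences and to complex parameters. Thus $K_{\theta,\lambda}$ is analytic in $(\theta,\lambda)$ for $\theta<\theta_q$, and continuous as $\theta\uparrow0$.

*The leading eigenvalue.* Jentzsch's theorem ([18], Sections V.5 and V.6) applies to any compact operator with a strictly positive kernel. It states that $r$ is a positive, algebraically simple eigenvalue, with strictly positive right and left eigenfunctions, and that all other eigenvalues have smaller modulus. By perturbation theory, $r$ is analytic, with $\partial_\lambda r<0<\partial_\theta r$.

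By (3.11), $r\to0$ as $\lambda\to\infty$. For $\lambda<0$, restricting (3.9) to $x\in[-2,-1]$ gives $K_{\theta,\lambda}\mathbb 1_{[0,1]}\ge C^{-1}e^{|\lambda|}\mathbb 1_{[0,1]}$, so $r\to\infty$ as $\lambda\to-\infty$. Therefore $\Lambda_q$ is well defined, analytic, strictly increasing and left continuous at $0$. The positive function $\psi$ belongs to our space and satisfies $K_{0,0}\psi=\psi$ by (3.6). Hence $\Lambda_q(0)=0$.

*Regeneration.* Start $\xi$ at $0$ and let $\tau$ be its first return to $0$, so that $V(0)=0$ and $V(\tau)=\tau$. Put

$$S=\int_0^\tau D^q,\qquad\chi(\theta,\lambda)=\mathbb E_0[e^{\theta S-\lambda\tau};\tau<\infty].$$

By the strong Markov property and Lemma 3.1, the process starts afresh at each return. There is at most one return between two consecutive jumps. Summing (3.8) with $y_0=z=0$ therefore gives

$$\sum_{j\ge1}\chi(\theta,\lambda)^j=\sum_{j\ge1}\big(K_{\theta,\lambda}^j\mathbb 1_{[0,\infty[}\big)(0).\tag{3.12}$$

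For $\varphi\ge0$, the function $K_{\theta,\lambda}\varphi$ is nondecreasing. Its value at a point thus lies between its averages over the two adjacent unit intervals, which are bounded positive functionals. By the spectral decomposition, (3.12) is finite for $\lambda>\Lambda_q(\theta)$, and is at least $C^{-1}/(\lambda-\Lambda_q(\theta))$ as $\lambda\downarrow\Lambda_q(\theta)$. So $0<1-\chi(\theta,\lambda)\le C(\lambda-\Lambda_q(\theta))$ there. By monotone convergence,

$$d\mathbb P^\theta=e^{\theta S-\Lambda_q(\theta)\tau}\mathbb 1_{\tau<\infty}\,d\mathbb P_0$$

is a probability and $\mathbb E^\theta\tau<\infty$. The equation $\chi(\theta,\Lambda_q(\theta))=1$ also shows that $\gamma$ plays no role.

For $\theta,\theta'<\theta_q$, apply Jensen's inequality under $\mathbb P^\theta$ to the identity $\chi(\theta',\Lambda_q(\theta'))=1$. We get

$$(\theta'-\theta)\,\mathbb E^\theta S\le(\Lambda_q(\theta')-\Lambda_q(\theta))\,\mathbb E^\theta\tau,$$

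first for $\theta'>\theta$, which shows that $\mathbb E^\theta S<\infty$, and then for all $\theta'$. Hence $\Lambda_q$ is convex and

$$\Lambda_q'(\theta)=\mathbb E^\theta S/\mathbb E^\theta\tau.\tag{3.13}$$

*The endpoint for $q=1$.* Apply (3.10) with $s=2+(1+u^3)^{-1}$. It shows that $w_\theta(u)$ and $\partial_\theta w_\theta(u)$ are at most $C(1+u^3)^2$ for $\theta\le4$. Choose $\gamma=\Lambda_1(1)/2>0$. By (3.11), for $\lambda>\gamma$ the operator is Hilbert–Schmidt and Lipschitz in $\theta$ up to and including $\theta=4$, and it is analytic in $\lambda$.

Since $r(4,2\gamma)\ge r(1,2\gamma)=1$, there is $\lambda_4\ge2\gamma$ with $r(4,\lambda_4)=1$. Near $(4,\lambda_4)$ the simple eigenvalue $r$ is Lipschitz, and $\partial_\lambda r(4,\lambda_4)<0$. It follows that $0\le\lambda_4-\Lambda_1(\theta)\le C(4-\theta)$ as $\theta\uparrow4$. By convexity, $\Lambda_1'(4-)\le C$. $\square$

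Brownian scaling shows that $\Phi_{[0,\ell]}(X_c)$ has the law of $c^{-(q+2)/3}\Phi_{[0,c^{2/3}\ell]}(X)$. We accordingly set

$$\Lambda_{q,c}(\theta)=c^{2/3}\Lambda_q\big(c^{-(q+2)/3}\theta\big),\qquad\theta<c\,\theta_q.$$

Let $\mathcal R_b(I)$ be the event that both endpoints of $I$ are $b$-regular for $W$ in $I$.

**LEMMA 3.3.** – *Fix $c>0$ and $\theta<c\,\theta_q$, and write $\Phi_\ell=\Phi_{[0,\ell]}(X_c)$.*

(i) *If $b>0$ and $\lambda>\Lambda_{q,c}(\theta)$, then $\mathbb E[e^{\theta\Phi_\ell};\mathcal R_b([0,\ell])]\le Ce^{\lambda\ell}$, with $C$ independent of $\ell>0$.*

(ii) *Let $x=\Lambda_{q,c}'(\theta)$ and $\eta>0$. As $\ell\to\infty$, each of the events $\{\Phi_\ell\ge(x-\eta)\ell\}$ and $\{\Phi_\ell\le(x+\eta)\ell\}$ has probability at least $\exp\{-\ell(\theta x-\Lambda_{q,c}(\theta))-o(\ell)\}$.*

(iii) *If $q\ge1$ and $y>0$, then $\liminf_{\ell\to\infty}\ell^{-\beta}\log\mathbb P(\Phi_\ell\ge y\ell)\ge-\kappa_q(c)y^\beta$.*

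*Proof.* – By scaling, we may take $c=1$.

(i) Require in addition that $0$ be $1$-regular in $]-\infty,0]$ and that $\ell$ be $1$-regular in $[\ell,\infty[$. This event is independent of the increments on $[0,\ell]$ and has a fixed positive probability. Both points are then $(b+1)$-regular in $\mathbb R$. By the definition of $V$, this forces $|\xi(0)|,|\xi(\ell)|\le B:=b+2$. By Lemma 2.1, it also gives $|\Phi_\ell-\int_{V(0)}^{V(\ell)}D^q|\le C$.

Use (3.8) with $z=\xi(\ell)$, noting that $|\sum u_i-\ell|\le2B$. Paths without jumps occur only if $\ell\le2B$. The expectation is therefore at most

$$Ce^{\lambda\ell}\Big(1+\sum_{j\ge1}\big(K_{\theta,\lambda}^j\mathbb 1_{[-B,\infty[}\big)(B)\Big),$$

and the series converges because $r(\theta,\lambda)<1$.

(ii) With positive probability, $\xi$ first visits $0$ after time zero at a time $a_0\le1$. Let $a_1<a_2<\cdots$ be its next visits. All these points are vertices of $\widehat X$, so $\Phi_{[a_0,a_j]}(X)$ is the sum of the variables $S$ over $j$ cycles.

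Take $j=\lfloor(1\pm\delta)\ell/\mathbb E^\theta\tau\rfloor$. If the cycles are i.i.d. with law $\mathbb P^\theta$, then by (3.13) and the law of large numbers,

$$a_j-a_0=(1\pm\delta)\ell+o(\ell),\qquad\Phi_{[a_0,a_j]}(X)=(1\pm\delta)x\ell+o(\ell)$$

with probability tending to one. Under the original law, this event thus has probability at least $\exp\{-(1\pm\delta)\ell(\theta x-\Lambda_q(\theta))-o(\ell)\}$. With the minus sign, $[a_0,a_j]\subset[0,\ell]$. With the plus sign, $[a_0,a_j]\supset[1,\ell+1]$. We conclude by monotonicity of $\Phi_I$ and translation invariance, letting $\delta\to0$.

(iii) Let $\phi$ on $[0,u]$ be as in (2.5), with $\int\phi^q=1$, and let $h(t)=-t(u-t)-\phi(t)$. The gap of $h(t)-t^2$ on $[0,u]$ is $\phi$, and $\frac12\int h'^2=\mathcal E(\phi)$. Moreover $\Phi_{su}$ has the law of $s^{2q+1}\Phi_{[0,u]}(s^{-3/2}W(t)-t^2)$, and $\Phi_{[0,u]}$ is continuous for the uniform norm. Schilder's theorem gives, for $\delta\in\,]0,1[$,

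$$\liminf_{s\to\infty}s^{-3}\log\mathbb P\big(\Phi_{su}>(1-\delta)s^{2q+1}\big)\ge-\mathcal E(\phi).$$

Choose $s$ with $(1-\delta)s^{2q+1}=y\ell$. Then $su\le\ell$ for large $\ell$. It remains to optimize over $\phi$ and $\delta$. $\square$

## 4. Gaussian approximation of $\widehat F_n-F_n$

Put

$$\rho(t)=\frac{|f'(t)|}{2\sigma},\qquad\rho_0=\min_{[0,1]}\rho,\qquad\mu=m_q\int_0^1\rho(t)^{-q/3}\,dt,\qquad T=n^{1/3}.$$

In the proofs we divide the data by $\sigma$, so that $\sigma=1$, and we extend $\rho$ continuously by constants outside $[0,1]$. Let $Z_n(t)=T^2F_n(t/T)$. Let $G$ be the $C^2$ function on $\mathbb R$ with $G''=-2\rho(\cdot/T)$ that equals $T^2\int_0^{t/T}f$ on $[0,T]$, and let $Z=G+W$. We compare

$$J_n=T^{-1}\Phi_{[0,T]}(Z_n)\qquad\text{with}\qquad J_n^W=T^{-1}\Phi_{[0,T]}(Z).$$

By (2.3), whenever $c\le\rho(\cdot/T)\le c'$ on $I$,

$$D_IX_{c'}\le D_IZ\le D_IX_c.\tag{4.14}$$

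The first lemma provides cutting points even on events of exponentially small probability.

**LEMMA 4.1.** – *For all $M,\delta>0$ there is $b$ such that, for large $T$, the following holds with probability at least $1-e^{-MT}$. Every subinterval of $[-T,2T]$ of length $\delta T$ contains an integer that is $b$-regular for $W$ in $[-T,2T]$.*

*Proof.* – An integer that is not regular is an endpoint of an interval $I\subset[-T-1,2T+1]$ with integer ends and $\operatorname{osc}_IW>b|I|$. If the property fails, there are at least $\delta T-1$ such integers. Vitali's covering lemma then provides disjoint intervals of this kind with total length at least $(\delta T-1)/4$.

There are at most $2^{3T+3}$ families of disjoint intervals with integer ends. For large $b$,

$$\mathbb P(\operatorname{osc}_IW>b|I|)\le2e^{-b^2|I|/8}\le e^{-b^2|I|/9}.$$

By independence, the probability of failure is at most $2^{3T+3}e^{-b^2(\delta T-1)/36}$. $\square$

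A single strong approximation fails with probability $e^{-CT}$ for a constant $C$ that we cannot choose, which is not enough at speed $T$. We therefore use several independent ones.

**LEMMA 4.2.** – *Assume (A) and let $\bar q=q\vee1$. For all $\eta,M>0$ and all large $n$, one can couple $Z_n$ and $W$ so that*

$$\mathbb P\big(|J_n^{1/\bar q}-(J_n^W)^{1/\bar q}|>\eta\big)\le e^{-MT}.$$

*Proof.* – By the Komlós–Major–Tusnády theorem [11], $N$ errors can be coupled with a Brownian motion $B$ so that, for all $z>0$,

$$\mathbb P\Big(\max_{j\le N}\Big|\sum_{i\le j}\varepsilon_i-B(j)\Big|>C\log N+z\Big)\le Ce^{-z/C}.$$

Split the indices into $m$ consecutive groups whose sizes differ by at most one. Apply the theorem independently to each group, concatenate the Brownian motions, and put $W(t)=B(T^2t)/T$.

Let $\Delta_k$ be the oscillation of $Z_n-Z$ on the closed subinterval of $[0,T]$ corresponding to the $k$th group. The $\Delta_k$ are independent. The discretization of $f$ contributes $O(1/T)$, and the oscillations of $B$ between integers have Gaussian tails. Hence, with $C$ independent of $m$,

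$$\mathbb E\,e^{T\Delta_k/C}\le n^C.\tag{4.15}$$

There is thus $M'$, independent of $m$, such that $\sum\Delta_k\le M'$ with probability at least $1-e^{-2MT}$ for large $n$. By Lemma 4.1, with the same bound on the probability, each of the $m$ subintervals contains a $b$-regular point for $W$. On both events, these points are $(b+M')$-regular for $Z_n-G$ in $[0,T]$.

Cut $Z_n$ and $Z$ at these points. By (2.4), this changes $J_n$ and $J_n^W$ by $O(1/T)$. Each piece has length at most $3T/m$ and lies in two consecutive subintervals. Put $\Delta_0=\Delta_{m+1}=0$. By (2.3) and the triangle inequality in $\mathbb L_q$,

$$|J_n^{1/\bar q}-(J_n^W)^{1/\bar q}|\le\Big(\frac3m\sum_{k=0}^m(\Delta_k+\Delta_{k+1})^q\Big)^{1/\bar q}+o(1)\le\Big(\frac{6(2M')^q}{m^{q\wedge1}}\Big)^{1/\bar q}+o(1).$$

It suffices to take $m$ large. $\square$

**LEMMA 4.3.** – *For any positive continuous $\rho$ and $0\le v<w\le1$, the variable $T^{-1}\Phi_{[vT,wT]}(Z)$ converges in probability to $m_q\int_v^w\rho^{-q/3}$. Moreover, $\limsup T^{-1}\log\mathbb P(J_n^W\le x)<0$ for all $x<\mu$.*

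*Proof.* – We treat $[v,w]=[0,1]$, the other cases being identical. Let $d=4+6b/\rho_0$ and $\widetilde D(t)=D_{[t-d,t+d]}Z(t)$ for $d\le t\le T-d$. Then

$$\widetilde D(t)\le D_{[0,T]}Z(t)\le D_{\mathbb R}X_{\rho_0}(t),$$

and the last variable has finite moments that do not depend on $t$. By Lemma 2.1, the first inequality is an equality when $t-d$ and $t+d$ are $b$-regular for $W$ in $\mathbb R$. The probability of this tends to one as $b\to\infty$, uniformly in $t$ and $T$.

The same localization applies to the gap of $X_{\rho(t/T)}$ on $\mathbb R$. For fixed $b$, the two localized gaps at $t$ differ by $o(1)$ uniformly, by (2.3) and the uniform continuity of $\rho$. Given $\eta>0$, we can therefore choose $b$ and $H$ so that

$$\widetilde J=T^{-1}\int_d^{T-d}(\widetilde D\wedge H)^q$$

satisfies $\widetilde J\le J_n^W$, $\mathbb E(J_n^W-\widetilde J)\le\eta$ and $|\mathbb E\widetilde J-\mu|\le\eta$ for large $T$.

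Split this integral into blocks of length $2d$. The even blocks are independent and bounded, and so are the odd ones. By Hoeffding's inequality, $\mathbb P(|\widetilde J-\mathbb E\widetilde J|>\eta)$ decays exponentially in $T$. Both claims follow. $\square$

## 5. Large deviations of $\widehat F_n-F_n$

### 5.1. The main results

Let $\theta^*=\rho_0\theta_q$. It equals $\infty$, $4\rho_0$ or $0$ according as $q<1$, $q=1$ or $q>1$. With $\Lambda_q$ as in Lemma 3.2, define for $\theta<\theta^*$ and $x>0$

$$L(\theta)=\int_0^1\rho(t)^{2/3}\Lambda_q\big(\theta\rho(t)^{-(q+2)/3}\big)\,dt,\qquad R(x)=\sup_{\theta<\theta^*}\{\theta x-L(\theta)\}.\tag{5.16}$$

**THEOREM 5.1.** – *Assume (A). For every $q>0$ and $0<x<\mu$,*

$$\lim_{n\to\infty}n^{-1/3}\log\mathbb P(J_n\le x)=-R(x).$$

*For $0<q\le1$ and $x>\mu$,*

$$\lim_{n\to\infty}n^{-1/3}\log\mathbb P(J_n\ge x)=-R(x).$$

*In both cases $0<R(x)<\infty$. If $q<1$, then $R$ is strictly convex on $]0,\infty[$. If $q=1$, then $x^*=L'(\theta^*-)$ satisfies $\mu<x^*<\infty$, and $R$ is strictly convex on $]0,x^*]$ and affine on $[x^*,\infty[$, with slope $2\min|f'|/\sigma$.*

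The error distribution enters only through $\sigma$, although the probabilities are exponentially small. For $q>1$, the function $R$ vanishes on $[\mu,\infty[$, and the upper tail has a different speed.

**THEOREM 5.2.** – *Assume (A), and let $q>1$ and $x>\mu$. With $\kappa_q$ as in (2.5),*

$$\lim_{n\to\infty}n^{-\frac1{2q+1}}\log\mathbb P(J_n\ge x)=-\kappa_q\,\rho_0^{\frac{q+2}{2q+1}}\,(x-\mu)^{\frac3{2q+1}}.$$

*Moreover, there is $C>0$ such that, for every $\delta>0$, the following has conditional probability tending to one given $J_n\ge x$. There is an interval $I\subset[0,1]$ of length at most $Cn^{-2q/(6q+3)}$, on which $\rho\le\rho_0+\delta$, such that the part of the integral (1.2) over $[0,1]\setminus I$ is at most $\mu+\delta$.*

For $q=2$, Lemma 2.3 turns the limit into

$$\log\mathbb P(J_n\ge x)\sim-\tfrac56(4\omega^3+24\omega)^{2/5}\,\rho_0^{4/5}\,(x-\mu)^{3/5}\,n^{1/5}.$$

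### 5.2. Proofs

*Proof of Theorem 5.1.* – We prove the statement for $J_n^W$. Since $R$ will be seen to be finite and continuous, Lemma 4.2 with $M$ large then transfers it to $J_n$.

For an integer $m\ge2$, let $B_k=[kT/m,(k+1)T/m[$. Let $c_k^-$ and $c_k^+$ be the minimum and maximum of $\rho$ on $[k/m,(k+2)/m]$.

*Upper bound.* We claim that, for all $\theta<\theta^*$ and all $x$,

$$\limsup T^{-1}\log\mathbb P(\theta J_n^W\ge\theta x)\le L(\theta)-\theta x.\tag{5.17}$$

By Lemma 4.1, outside an event of probability $e^{-MT}$ there are $b$-regular integers $s_k\in B_k$ for $-1\le k\le m$. Let $I_k=[s_k,s_{k+1}]$. The events $\mathcal R_b(I_k)$ then hold, and (2.4), (4.14) and superadditivity give

$$\sum_{k=0}^{m-2}\Phi_{I_k}(X_{c_k^+})\le TJ_n^W\le\sum_{k=-1}^{m-1}\Phi_{I_k}(X_{c_k^-})+C.$$

We use the left inequality if $\theta<0$ and the right one if $\theta>0$.

For each deterministic choice of $(s_k)$, the pairs formed by the $k$th summand and the event $\mathcal R_b(I_k)$ are independent. By Markov's inequality and Lemma 3.3(i), this choice contributes at most

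$$C\exp\Big\{-\theta xT+\sum_k|I_k|\Big(\Lambda_{q,c_k^\pm}(\theta)+\frac1m\Big)\Big\}.$$

The sum divided by $T$ converges to $L(\theta)$ as $m\to\infty$, uniformly in $(s_k)$, as a Riemann sum. There are at most $(T+1)^{m+2}$ choices. Letting $T$, $M$ and $m$ tend to infinity in this order proves (5.17).

*Lower bounds.* Fix $\theta<\theta^*$ and $x=L'(\theta)$, so that $R(x)=\theta x-L(\theta)$. We claim that, for all $\eta>0$,

$$\min\big\{\mathbb P(J_n^W\ge x-\eta),\ \mathbb P(J_n^W\le x+\eta)\big\}\ge e^{-TR(x)-o(T)}.\tag{5.18}$$

Put $x_k^\pm=\Lambda'_{q,c_k^\pm}(\theta)$ and $R_k^\pm=\theta x_k^\pm-\Lambda_{q,c_k^\pm}(\theta)$. Their averages over $0\le k<m$ tend to $x$ and $R(x)$ as $m\to\infty$.

For the first probability, use $TJ_n^W\ge\sum_{k=0}^{m-1}\Phi_{B_k}(X_{c_k^+})$. Apply Lemma 3.3(ii) to each of these independent terms, and let $m\to\infty$.

For the second probability, the junctions must be controlled. Let $\ell=(m^{-1}+m^{-2})T$. By Lemma 3.3(ii),

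$$\mathbb P\big(\Phi_{[0,\ell]}(X_{c_k^-})\le(x_k^-+\eta/2)\ell\big)\ge e^{-\ell R_k^--o(T)}.$$

By Lemma 4.1 with $M$ large, this bound persists if we also require a $b$-regular integer of $[0,\ell]$ within $T/(2m^2)$ of each end. There are $O(T^2)$ possible pairs of integers, so it persists for one deterministic pair. Restrict to the interval between them and translate. We obtain a deterministic $\ell_k\in[T/m,\ell]$ such that

$$\mathbb P\big(\Phi_{[0,\ell_k]}(X_{c_k^-})\le(x_k^-+\eta/2)\ell,\ \mathcal R_b([0,\ell_k])\big)\ge e^{-\ell R_k^--o(T)}.$$

Place intervals of lengths $\ell_0,\dots,\ell_{m-1}$ end to end, starting from $0$. They cover $[0,T]$, and the $k$th lies in $[kT/m,(k+2)T/m]$. The translates of the above events to these intervals are independent. On their intersection, every junction is $mb$-regular in the union. So (2.4) and (4.14) give

$$TJ_n^W\le\ell\sum_k(x_k^-+\eta/2)+C.$$

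Letting $T$ and then $m$ tend to infinity completes the proof of (5.18).

*Shape of $R$.* By Lemma 3.2, $L$ is analytic, increasing and convex, and $L(0-)=0$. We have $L'(0-)=\mu$. Indeed, if $L'(0-)>\mu$, then (5.17) with a small negative $\theta$ contradicts the convergence in Lemma 4.3. If $L'(0-)<\mu$, then (5.18) contradicts the exponential bound of that lemma, because $R(L'(\theta))\le-L(\theta)\to0$ as $\theta\uparrow0$.

Next, for every $x>0$ and large $T$,

$$\mathbb P(J_n^W\le x)\ge\mathbb P\big(\operatorname{osc}_{[0,T]}W\le x^{1/q}\big)\ge e^{-CT},$$

$$\mathbb P(J_n^W\ge x)\ge\mathbb P\big(\Phi_{[0,1]}(X_{\max\rho})\ge2x\big)^{\lfloor T\rfloor}\ge e^{-CT}.$$

By (5.17), $R$ is therefore finite on $]0,\infty[$, and it is continuous there by convexity. Finiteness forces $L'(-\infty)=0$, and also $L'(\infty)=\infty$ if $q<1$.

Being analytic, nondecreasing and nonconstant, $L'$ is an increasing bijection from $]-\infty,\theta^*[$ onto $]0,x^*[$, where $x^*=L'(\theta^*-)$. We have $x^*=\infty$ if $q<1$ and $x^*=\mu$ if $q>1$. If $q=1$, then $\mu<x^*<\infty$ by Lemma 3.2. Legendre duality now shows that $R$ is strictly convex up to $x^*$ and affine with slope $\theta^*$ beyond it. It also shows that $R$ is positive in the stated ranges.

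The supremum in (5.16) may be restricted to $\theta<0$ if $x<\mu$, and to $\theta>0$ if $x>\mu$ and $q\le1$. So (5.17) gives all the upper bounds of the theorem. By the continuity of $R$, (5.18) gives the lower bounds for $x<x^*$.

*The affine branch.* It remains to prove the lower bound for $q=1$ and $x\ge x^*$. Take $0<\theta<4\rho_0$ and $y=x-L'(\theta)+2\eta$. Repeat the proof of the first bound in (5.18), with one change. On a block $B_k$ whose closure contains a minimizer of $\rho(\cdot/T)$, require instead that $\Phi_{B_k}(X_{c_k^+})\ge yT$.

By Lemmas 3.3(iii) and 2.3, this event has probability at least $\exp(-4c_k^+yT-o(T))$. For large $m$, the other blocks contribute at least $(L'(\theta)-2\eta)T$. Letting $m\to\infty$ and then $\eta\to0$,

$$\liminf T^{-1}\log\mathbb P(J_n^W\ge x)\ge-R(L'(\theta))-4\rho_0\big(x-L'(\theta)\big).$$

As $\theta\uparrow4\rho_0$, the right side tends to $-R(x)$. $\square$

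*Proof of Theorem 5.2.* – Here $\beta<1$ and $T^\beta=n^{1/(2q+1)}$. The announced limit is $-\kappa_q(\rho_0)(x-\mu)^\beta$.

*Lower bound.* Take an interval of length $\delta$ in $[0,1]$ containing a minimizer of $\rho$. Let $c$ be the maximum of $\rho$ on it, and let $B\subset[0,T]$ be its dilation by $T$. Then $TJ_n^W$ is at least $\Phi_B(X_c)$ plus the values of $\Phi(Z)$ on the components of $[0,T]\setminus B$. These terms are independent.

Given $\eta>0$, choose $\delta$ small. By Lemma 4.3, the components contribute at least $(\mu-\eta)T$ with probability tending to one. By Lemma 3.3(iii),

$$\liminf T^{-\beta}\log\mathbb P(J_n^W\ge x+\eta)\ge-\kappa_q(c)(x-\mu+2\eta)^\beta.$$

Apply Lemma 4.2 and let $\delta,\eta\to0$.

*Upper bound.* From now on all gaps are taken on $[0,T]$, and we write $\mathcal D=D_{[0,T]}$. Fix $\eta\in\,]0,1/2[$ and $y>0$, and put $\alpha=\kappa_q((1-\eta)\rho_0)\,y^\beta$. Let $\mathcal A$ be the closed set of continuous paths $w$ such that

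$$\int_0^T\big(\mathcal D((1-\eta)G+w)\big)^q\le\big((1-\eta)^{-q/3}\mu+\eta\big)T,\qquad\int_0^T\big(\mathcal D(\eta G+w)\big)^{2q}\le C_\eta T.$$

By Lemma 4.3, (4.14) and Markov's inequality, $\mathbb P(W\in\mathcal A)\ge1/2$ for a suitable $C_\eta$ and large $T$. Borell's isoperimetric inequality [2] then shows that, with probability at least $1-e^{-\alpha T^\beta}$,

$$W=w+h\qquad\text{with}\qquad w\in\mathcal A,\qquad\frac12\int_0^Th'^2\le\alpha T^\beta.$$

By (4.15) with $m=1$, we may also assume that $\operatorname{osc}(Z_n-Z)\le\eta$, at a cost that is exponentially small in $T$. Let $\Omega_n$ be the event that both properties hold. Then $\mathbb P(\Omega_n^c)\le2e^{-\alpha T^\beta}$ for large $n$. We argue on $\Omega_n$.

Let $\phi=\mathcal D((1-\eta)G+h)$ and let $\Gamma_i$ be the components of $\{\phi>0\}$. Put $y_i=T^{-1}\int_{\Gamma_i}\phi^q$ and $c_i=\inf_{\Gamma_i}\rho(\cdot/T)$. Lemma 2.2 gives

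$$\sum_i(c_i/\rho_0)^{\frac{q+2}{2q+1}}\,y_i^\beta\le y^\beta,\qquad|\Gamma_i|^3\le24\,\alpha\rho_0^{-2}\,T^\beta.\tag{5.19}$$

Since $\beta<1$, it follows that $\sum y_i\le y$.

Let $E=\{\mathcal D(\eta G+h)>\eta\}$. Lemma 2.2 with exponent $1$ shows that $\int\mathcal D(\eta G+h)\le\alpha T^\beta/(4\eta\rho_0)$, so $|E|=o(T)$. We now share the drift $G$ between $w$ and $h$ in two different ways. By (2.3),

$$\mathcal DZ_n\le\mathcal D((1-\eta)G+w)+2\eta\quad\text{outside }E,$$

$$\mathcal DZ_n\le\phi+\mathcal D(\eta G+w)+\eta\quad\text{on }E.$$

By the Cauchy–Schwarz inequality and the definition of $\mathcal A$, we have $\int_E(\mathcal D(\eta G+w)+\eta)^q=o(T)$. Minkowski's inequality then yields, uniformly over measurable sets $Q\subset[0,T]$,

$$T^{-1}\int_Q(\mathcal DZ_n)^q\le\mu_\eta+T^{-1}\int_Q\phi^q+o(1),\tag{5.20}$$

where $\mu_\eta=\big(((1-\eta)^{-q/3}\mu+\eta)^{1/q}+2\eta\big)^q$ tends to $\mu$ as $\eta\to0$.

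If $y<x-\mu$ and $\eta$ is small, then (5.20) shows that $J_n<x$ on $\Omega_n$ for large $n$. Hence $\mathbb P(J_n\ge x)\le2e^{-\alpha T^\beta}$. Letting $\eta\to0$ and $y\uparrow x-\mu$ proves the limit.

*Localization of the excess.* Now take $y=x-\mu+\delta'$ with $\delta'\in\,]0,1]$ small. Choose $\eta$ so small that $\mu_\eta<\mu+\delta'$ and $\alpha>\kappa_q(\rho_0)(x-\mu)^\beta$. By the lower bound, $\mathbb P(\Omega_n\mid J_n\ge x)\to1$.

On $\Omega_n\cap\{J_n\ge x\}$, index the components so that $y_1$ is the largest of the $y_i$. For large $n$, (5.19) and (5.20) give

$$y-3\delta'\le\sum_iy_i\le y_1^{1-\beta}\sum_iy_i^\beta\le y_1^{1-\beta}y^\beta.$$

So $y_1/y$ is arbitrarily close to $1$ when $\delta'$ is small. It follows that $\sum_{i\ne1}y_i\le y-y_1$ is arbitrarily small. By (5.19), $c_1$ is arbitrarily close to $\rho_0$, and $|\Gamma_1|\le CT^{1/(2q+1)}$ with $C$ independent of $\delta'$.

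Let $I=T^{-1}\Gamma_1$. Its length is at most $Cn^{-2q/(6q+3)}$. For small $\delta'$ and large $n$, uniform continuity gives $\rho\le\rho_0+\delta$ on $I$. Finally, (5.20) with $Q=[0,T]\setminus\Gamma_1$ bounds the part of (1.2) outside $I$ by $\mu+\delta$. $\square$
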